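\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ts}{\theta_\star}
\newcommand{\eps}{\epsilon}

\title{The Kinetic Robbins--Monro Method:\\ Noise-Limited Nonsmooth Convex Optimization in Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Robbins--Monro procedure minimizes a convex function over a Euclidean ball of radius $R$ in $\R^p$ with error $\sigma R/\sqrt n$, where $\sigma^2$ bounds the variance of the noise. The Lipschitz constant $G$ plays no part, but the procedure is an idealization that needs exact proximal points. The classical procedure is easy to run, and its guarantee is $(G+\sigma)R/\sqrt n$. We construct a randomized momentum recursion that costs $O(p)$ memory and arithmetic per step and has the leading term of the idealized procedure. Given the bounds $G,\sigma,R$ and $n$ independent unbiased subgradient observations, its expected error is of order
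\[
\frac{\sigma R}{\sqrt n}+\frac{pGR\log n}{n}+\sigma R\Big(\frac{p\log n}{n}\Big)^{3/4}.
\]
The last term is absent if the observations are bounded by $G$. No smoothness is assumed. With exact subgradients, the recursion reaches expected error $\eps$ in $\tilde O(pGR/\eps)$ queries and $O(p\log(pGR/\eps))$ bits of memory. For functions that are $G$-Lipschitz on $\R^p$, a variant that also uses function values and stores $O(p)$ real numbers succeeds with probability $9/10$ in $\tilde O(\sqrt p\,GR/\eps)$ expected queries. Thus the $1/\eps^2$ complexity of the subgradient method is not a barrier for linear memory.
\end{abstract}

\section{Introduction}

\citet{robbins1951} proposed to find the zero of an unknown function $h$ from noisy responses $H(\theta,\xi)$ with mean $h(\theta)$, through the recursion
\begin{equation}\label{eq:rm}
\theta_n=\theta_{n-1}-\gamma_n H(\theta_{n-1},\xi_n).
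\end{equation}
When $h$ is a subgradient of a convex potential $F$ on $\R^p$, this is the stochastic subgradient method. It owes its place in large-scale estimation to its cost, since it stores one vector and each step takes $O(p)$ operations.

Suppose that we minimize $F$ over a ball $\Theta$ of radius $R$, that $\|h\|\le G$, and that the responses have variance at most $\sigma^2$. With projection, averaging and a tuned learning rate, the expected error of~\eqref{eq:rm} is of order $(G+\sigma)R/\sqrt n$ \citep{nemirovski2009}. The term in $\sigma$ is statistical and cannot be improved in general \citep{nemirovski1983,agarwal2012}. The term in $G$ is numerical. An explicit step overshoots at every kink of $F$, so the learning rate must be small even when there is no noise. Both terms decay at the same rate, and when $G\gg\sigma$ the numerical one dominates the bound at every sample size.

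\citet{toulis2021} isolated this issue by studying the \emph{proximal Robbins--Monro procedure}, in which an exact proximal point is observed with mean-zero error $\varepsilon_n$:
\begin{equation}\label{eq:prox}
\theta_n^+=\arg\min_{\theta\in\Theta}\Big\{F(\theta)+\frac{\|\theta-\theta_{n-1}\|^2}{2\gamma}\Big\},\qquad
\theta_n=\theta_n^+-\gamma\varepsilon_n .
\end{equation}
If $\ts$ is a minimizer, the usual proximal inequality gives
\[
\E\|\theta_n-\ts\|^2\le \E\|\theta_{n-1}-\ts\|^2-2\gamma\,\E\{F(\theta_n^+)-F(\ts)\}+\gamma^2\sigma^2 .
\]
Start from the center of $\Theta$, take $\gamma=R/(\sigma\sqrt n)$ and sum. The average of the proximal points then has expected error at most $\sigma R/\sqrt n$, whatever the value of $G$.

Procedure~\eqref{eq:prox} cannot be run as it stands. The question behind that paper is how much of its stability survives in a cheap implementation, especially when $\xi$ is hidden and only the responses are seen. Its authors approximate $\theta_n^+$ by an inner run of~\eqref{eq:rm}, and analyze the result when $h$ is Lipschitz and $F$ is strongly convex. For nonsmooth $F$, the standard bound for such an inner run brings $G$ back.

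We therefore ask whether a recursion as cheap as~\eqref{eq:rm} can attain the rate $\sigma R/\sqrt n$, up to a universal constant and terms of smaller order in $n$, for every Lipschitz convex $F$. We show that one can.

\section{The kinetic Robbins--Monro procedure: An overview}\label{sec:overview}

Let $\Theta$ be centered at the origin. Our procedure is nested. Each outer iteration receives a point $\theta\in\Theta$ and a bound $\Delta\le GR$ on its expected error, and returns a point whose expected error is at most $0.9\Delta$. The inner loop moves a particle with position $x\in\Theta$ and momentum $q\in\R^p$. Its kinetic energy and velocity are
\[
\kappa(q)=\sqrt{1+\|q\|^2}-1,\qquad v(q)=\nabla\kappa(q)=\frac{q}{\sqrt{1+\|q\|^2}} .
\]
The loop starts from a small random perturbation of $(\theta,0)$,
\begin{equation}\label{eq:init}
x_0=(1-\delta)\theta+\delta Z,\qquad q_0=\delta Z',
\end{equation}
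where $Z$ and $Z'$ are independent and uniform on $\Theta$ and on the unit ball.

At the state $(x,q)$, we observe $H(x,\xi')$ and toss a coin with
\begin{equation}\label{eq:coin}
\Pr(\text{heads})=\frac12+\frac12\Big[\frac{\beta\gamma}{\Delta}\,H(x,\xi')^\top v(q)\Big],
\end{equation}
where $[\,\cdot\,]$ denotes truncation to $[-1,1]$. We then draw a standard exponential variable $e$ and make one of two moves:
\begin{equation}\label{eq:kinetic}
\begin{aligned}
&\text{heads (kick):}&& q\leftarrow q-(\gamma e/\Delta)\,H(x,\xi),\\
&\text{tails (drift):}&& x\leftarrow x+\gamma e\,v(q).
\end{aligned}
\qquad\text{(Kinetic Robbins--Monro)}
\end{equation}
The kick uses a second, independent observation. A drift that meets the boundary of $\Theta$ is reflected like a billiard ball, and $q$ is reflected with it. This motion stays in a plane and its chords are rotations of one another, so its endpoint takes $O(p)$ operations to compute.

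After $K$ steps the loop returns the average of $x_0,\dots,x_{K-1}$. With $\eta=1/100$, the parameters are
\begin{equation}\label{eq:deltabeta}
\delta=\frac{\eta\Delta}{2GR},\qquad \beta=\frac{3p}{\eta}\log\frac1\delta,
\end{equation}
\begin{equation}\label{eq:K}
K=\Big\lceil 10^7\Big\{\frac{\sigma^2R^2}{\Delta^2}+\beta\,\frac{GR}{\Delta}+\beta\Big(\frac{\sigma R}{\Delta}\Big)^{4/3}\Big\}\Big\rceil,\qquad \gamma=\frac{200R}{K}.
\end{equation}
The outer loop starts at $\theta_0=0$, and obtains $\theta_{j+1}$ by running the inner loop from $\theta_j$ with $\Delta=0.9^jGR$. We have not tried to optimize the constants.

To see why this works, write $U=\{F-F(\ts)\}/\Delta$ for the potential energy. With a fair coin, \eqref{eq:kinetic} would be a randomized momentum method, and every kick could add numerical energy of order $\gamma^2G^2/\Delta^2$. Accumulating this error leads back to the classical rate. The coin~\eqref{eq:coin} slightly favors a kick when the particle moves uphill. Together with the exponential step lengths, this makes the density $\exp\{-\beta(U+\kappa)\}$ \emph{exactly} invariant when $\sigma=0$, however rough $F$ is.

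We never wait for the chain to approach that density. We use only that relative entropy cannot increase, so the particle can gain expected energy only by gaining entropy. The entropy available to a state in $2p$ dimensions is of order $p\log(1/\delta)$, regardless of the number of steps. The discretization error therefore does not accumulate. Finally, a particle in a convex potential must keep a fixed share of its energy in kinetic form, on average over time. Averaging the positions discards that share, which gives the factor $0.9$.

\subsection{Related work and contributions}

Three lines of work are close to ours; see Table~\ref{tab:related}. The first seeks stability through proximal updates. Implicit methods \citep{bertsekas2011,toulis2017,asi2019} solve a proximal problem for each sampled loss, and so need access to $\xi$. \citet{asi2021} estimate proximal points from responses alone, with a variance that scales with $G^2+\sigma^2$. For smooth $F$, the accelerated method of \citet{lan2012} has leading term $\sigma R/\sqrt n$, but for nonsmooth $F$ it retains $GR/\sqrt n$. Randomized smoothing \citep{duchi2012} reduces the number of iterations, but not the order $G^2R^2/\eps^2$ of the number of observations.

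The second line concerns cutting planes and memory. Cutting-plane methods depend on $G$ only logarithmically, but store at least of order $p^2$ numbers. Under a variance bound, \citet{marsden2025} obtain $\tilde O(p\sigma^2R^2/\eps^2+p)$ observations, and they remove the factor $p$ from the first term for isotropic noise. They ask whether it can be removed in general. Our bounds are polynomial in $G$ and do not address that question.

For exact subgradients, \citet{woodworth2019} asked how queries trade off against memory. Lower bounds show that the cutting-plane query complexity is out of reach with little memory \citep{marsden2022,chen2023}. The recursive method of \citet{blanchard2023} improves on the subgradient method in linear memory only when $\eps$ is exponentially small in $p$. For the related feasibility problem, where a separation oracle replaces the potential, \citet{blanchard2024} proved that the exponent $2$ in $1/\eps^2$ essentially cannot be improved in linear memory, unless $\eps$ is extremely small. Our results show that convex minimization is easier than feasibility in this respect.

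The third line supplies our tools. Momentum goes back to \citet{polyak1964}, bounded velocities were used in optimization by \citet{maddison2018}, and restarted Hamiltonian flows are analyzed for smooth objectives by \citet{fu2025}. \citet{kalai2006} optimize convex functions by sampling Gibbs densities. Piecewise deterministic samplers preserve such densities without discretization error \citep{peters2012,bouchard2018,monmarche2023}, even with subsampled gradients \citep{bierkens2019}. The $L^2$ estimates of \citet{lu2022} exhibit a square-root speed-up for these samplers on convex potentials. They suggest that some bound $\mathrm{poly}(p)/\eps$ holds when $\sigma=0$, although we have not seen this consequence drawn. Unlike those samplers, our chain gives up invariance in the presence of noise, and our proof uses no mixing estimate. This keeps the dimension out of the term $\sigma R/\sqrt n$.

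Our main contribution is Theorem~\ref{thm:main}. We know of no earlier procedure with $O(p)$ memory whose leading term is $\sigma R/\sqrt n$ for all Lipschitz convex objectives. Corollary~\ref{cor:bits} and Theorem~\ref{thm:exact} treat exact observations. To our knowledge, they are the first explicit bounds of the form $\mathrm{poly}(p)/\eps$, up to logarithms, in linear memory.

\begin{table}[t]
\centering\small
\caption{Observations sufficient for error $\eps$ on Lipschitz convex objectives. The notation $\tilde O$ hides logarithmic factors. The fourth row assumes responses bounded by $G$; see Theorem~\ref{thm:main} for the general case.}\label{tab:related}
\vspace{4pt}
\begin{tabular}{l|ll}
procedure & observations & numbers stored\\\hline
proximal Robbins--Monro & $O(\sigma^2R^2/\eps^2)$ & (idealized)\\
classical Robbins--Monro & $O((G^2+\sigma^2)R^2/\eps^2)$ & $O(p)$\\
cutting planes \citep{marsden2025} & $\tilde O(p\sigma^2R^2/\eps^2+p)$ & $\Omega(p^2)$\\
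Theorem~\ref{thm:main} & $O(\sigma^2R^2/\eps^2)+\tilde O(pGR/\eps)$ & $O(p)$\\
Theorem~\ref{thm:exact} (exact values and subgradients) & $\tilde O(\sqrt p\,GR/\eps)$ & $O(p)$
\end{tabular}
\end{table}

\section{Theory of the kinetic Robbins--Monro procedure}\label{sec:theory}

The proofs for this section are in Appendix~\ref{app:main}. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Theta=\{\theta\in\R^p:\|\theta\|\le R\}$, and $C$ denotes a universal constant that may change from line to line.

\begin{assumption}\label{a:convex}
The function $F:\R^p\to\R$ is convex, and $\ts$ minimizes it over $\Theta$. The function $h$ is measurable, and $h(\theta)\in\partial F(\theta)$ and $\|h(\theta)\|\le G$ for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{a:noise}
The function $H$ is jointly measurable, and each observation uses a new independent copy of $\xi$. For all $\theta\in\Theta$, we have $\E H(\theta,\xi)=h(\theta)$ and $\E\|H(\theta,\xi)-h(\theta)\|^2\le\sigma^2$.
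\end{assumption}

\begin{assumption}[optional]\label{a:bounded}
For all $\theta\in\Theta$, we have $\|H(\theta,\xi)\|\le G$ almost surely.
\end{assumption}

The law of the noise may depend on $\theta$ in any way. The procedure never sees $\xi$ and never uses the same $\xi$ twice. When Assumption~\ref{a:bounded} is in force, we omit the third term in the definition of $K$.

\subsection{Stability of the inner loop}

\begin{proposition}\label{prop:energy}
Suppose that Assumptions~\ref{a:convex} and~\ref{a:noise} hold. Let $\theta\in\Theta$ and $0<\Delta\le GR$, and define $\delta,\beta$ by~\eqref{eq:deltabeta}. For any $\gamma>0$ with $\beta\gamma G/\Delta\le1/4$, and every $k\ge0$,
\[
\E U(x_k)+(1-\eta)\,\E\kappa(q_k)\le U(\theta)+3\eta+k\Big(\frac{2\gamma^2\sigma^2}{\Delta^2}+\frac{\beta^3\gamma^4\sigma^4}{\Delta^4}\Big).
\]
Under Assumption~\ref{a:bounded}, the term in $\sigma^4$ can be dropped.
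\end{proposition}

As in the idealized procedure~\eqref{eq:prox}, the only errors that grow with $k$ come from the noise. The Lipschitz constant limits the learning rate, but it limits it to order $1/G$, and it contributes nothing per step.

\begin{proposition}\label{prop:contract}
In the setting of Proposition~\ref{prop:energy}, let $K$ and $\gamma$ be given by~\eqref{eq:K}. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\{F(x_k)-F(\ts)\}\le0.845\,\{F(\theta)-F(\ts)\}+0.055\,\Delta .
\]
\end{proposition}

\subsection{Non-asymptotic analysis}

We charge two observations to every inner step. Let $\hat\theta_n$ be the last outer iterate completed within a budget of $n$ observations.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:convex} and~\ref{a:noise} hold. For $0<\eps\le GR$ and $\ell=\log(2GR/\eps)$, we have $\E F(\hat\theta_n)-F(\ts)\le\eps$ whenever
\begin{equation}\label{eq:count}
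n\ge C\Big\{\frac{\sigma^2R^2}{\eps^2}+p\ell\,\frac{GR}{\eps}+p\ell\Big(\frac{\sigma R}{\eps}\Big)^{4/3}\Big\}.
\end{equation}
Consequently, for all $n\ge2$,
\begin{equation}\label{eq:rate}
\E F(\hat\theta_n)-F(\ts)\le CR\Big\{\frac{\sigma}{\sqrt n}+\frac{pG\log n}{n}+\sigma\Big(\frac{p\log n}{n}\Big)^{3/4}\Big\}.
\end{equation}
Under Assumption~\ref{a:bounded}, the third term in both displays can be dropped.
\end{theorem}

Theorem~\ref{thm:main} has two consequences. First, the leading term is that of the proximal Robbins--Monro procedure up to a universal constant, with no factor of $G$, $p$ or $\log n$. It dominates once $n/\log^2n\ge p^2G^2/\sigma^2$ and $n/\log^3n\ge p^3$, and the second condition is unnecessary for bounded responses. Second, in any fixed dimension, the cost of nonsmoothness decays like $\log n/n$ in place of $1/\sqrt n$.

\begin{remark}
The coin and the kick use separate observations for a reason. The probability~\eqref{eq:coin} is linear in $H$, apart from truncation, so noise leaves it unbiased. Independence then makes the expected kick a positive multiple of $-h(x)$. A shared observation would add a friction force in the direction of the noise.
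\end{remark}

\begin{remark}
\citet{toulis2021} allow martingale errors, and use the potential mainly to define proximal points. Our proof relies on more. The potential defines the invariant density, and the noise must depend on the past only through the current position.
\end{remark}

Under quadratic growth, the standard device of restarting on shrinking balls \citep{juditsky2014} gives the rate $\sigma/(\mu\sqrt n)$ for the parameter itself.

\begin{corollary}\label{cor:strong}
Suppose that Assumptions~\ref{a:convex} and~\ref{a:noise} hold on the ball of radius $2R$, that $\|\ts\|\le R$, and that $F(\theta)-F(\ts)\ge\mu\|\theta-\ts\|^2/2$ on that ball for a known $\mu>0$. Let $0<r<R$ and $0<\alpha<1$, and put $t=\alpha\mu r$ and $\ell=\log(4G/t)$. A restarted procedure returns $\hat\theta$ with $\Pr(\|\hat\theta-\ts\|>r)\le\alpha$, using $O(p)$ memory and at most
\[
C\{\sigma^2/t^2+p\ell G/t+p\ell(\sigma/t)^{4/3}\}
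\]
observations. Under Assumption~\ref{a:bounded} on the same ball, the third term can be dropped.
\end{corollary}

\section{The procedure with exact observations}\label{sec:exact}

The case $\sigma=0$ is the classical problem of nonsmooth convex minimization. The proofs for this section are in Appendix~\ref{app:exact}.

\subsection{Implementation in finite memory}

Following \citet{woodworth2019}, we say that an algorithm uses $M$ bits if it retains only a string of $M$ bits from one query to the next. While forming a query and processing its answer, it may use real arithmetic and fresh random numbers.

\begin{corollary}\label{cor:bits}
Suppose that Assumption~\ref{a:convex} holds and that $h$ is observed exactly. For $0<\eps\le GR$, a randomized algorithm returns $\hat\theta\in\Theta$ with $\E F(\hat\theta)-F(\ts)\le\eps$, using at most $Cp(GR/\eps)\log(2GR/\eps)$ queries and $Cp\log(2pGR/\eps)$ bits.
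\end{corollary}

The subgradient method needs order $(GR/\eps)^2$ queries with essentially the same memory. Corollary~\ref{cor:bits} improves on this when $GR/\eps$ exceeds a constant multiple of $p\log(2p)$.

\subsection{Implementation with adaptive step lengths}

The factor $p$ arises because the coin must be valid even when the velocity is parallel to the subgradient. With exact observations, we can instead let each move choose its own length.

\begin{theorem}\label{thm:exact}
Let $F$ be convex and $G$-Lipschitz on $\R^p$, and let $\ts$ minimize it over $\Theta$. Suppose that a query at any point of $\R^p$ returns the value of $F$ and a subgradient, given by a fixed measurable selection. For $0<\eps\le GR$, a randomized algorithm that stores $O(p)$ real numbers returns $\hat\theta\in\Theta$ with $F(\hat\theta)-F(\ts)\le\eps$ with probability at least $9/10$. Its expected number of queries is at most
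\[
C\sqrt p\;\frac{GR}{\eps}\,\log^2\frac{2GR}{\eps}.
\]
\end{theorem}

\begin{remark}
When $GR/\eps$ is of order $\sqrt p$, every randomized algorithm needs order $p$ queries, whatever its memory \citep{garg2021}. The factor $\sqrt p$ is therefore the smallest possible coefficient of $GR/\eps$, up to logarithms. Also up to logarithms, Theorem~\ref{thm:exact} improves on the subgradient method throughout the range $GR/\eps>\sqrt p$, which is the entire range in which any method can.
\end{remark}

\section{Application: Penalized quantile regression}

Let $\xi=(X,Y)$ with $\|X\|\le B$ and $\E|Y|<\infty$. Let $F$ be the expected check loss at level $\alpha$ plus a convex $\lambda$-Lipschitz penalty $P$. For example, $P$ may be an exact penalty for constraints that are available only through a subroutine, so that $\lambda$ is large and no proximal operator is at hand. Writing $P'$ for a subgradient, the response is
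\[
H(\theta,\xi)=\big(\mathbb I\{Y\le X^\top\theta\}-\alpha\big)X+P'(\theta).
\]
All three assumptions hold with $\sigma=B$ and $G=B+\lambda$. The classical guarantee is of order $(B+\lambda)R/\sqrt n$, whereas Theorem~\ref{thm:main} gives
\[
\E F(\hat\theta_n)-F(\ts)\le C\Big\{\frac{BR}{\sqrt n}+\frac{p(B+\lambda)R\log n}{n}\Big\}.
\]
The size of the penalty no longer affects the leading term. The procedure sees only the sum $H$, and it needs no density for $Y$.

\section{Concluding remarks}

The leading term of the proximal Robbins--Monro procedure can be attained for nonsmooth convex objectives without computing any proximal point, at the cost per step of the classical recursion. Stability comes from a bound on entropy in place of a contraction.

Several questions remain. With noise, we have not closed the gap between the factors $\sqrt p$ and $p$. We do not know whether the dependence $1/\eps$ is optimal for linear memory, and Theorem~\ref{thm:exact} is proved only for real arithmetic. The procedure needs the bounds $G$, $\sigma$ and $R$ in advance. Finally, our constants are large, and we make no claim about practical performance.

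\appendix

\section{Proofs of theorems for the main method}\label{app:main}

\emph{Note about proofs.} For nonnegative integrable functions $\rho$ and $\nu$, write $D(\rho\|\nu)=\int\rho\log(\rho/\nu)$. We use three standard consequences of Jensen's inequality.
\begin{enumerate}
\item[(D1)] Applying the same Markov kernel to $\rho$ and $\nu$ does not increase $D$.
\item[(D2)] $D$ is jointly convex and positively homogeneous, and hence subadditive.
\item[(D3)] If $\int\rho=1$, then $D(\rho\|\nu)\ge-\log\int\nu$.
\end{enumerate}
The kinetic energy satisfies
\begin{equation}\label{eq:kappa}
\|q\|\le1+\kappa(q),\qquad q^\top v(q)\le2\kappa(q),\qquad\|v(q)\|\le1,\qquad 0\preceq\nabla^2\kappa(q)\preceq I .
\end{equation}
With $c=\sqrt{1+\|q\|^2}$, the second derivative of $v$ along a unit vector $u$ is
\[
-\{2u(q^\top u)+q\}/c^3+3q(q^\top u)^2/c^5 ,
\]
and its norm is at most $6\|q\|/c^3\le3$. If $\omega$ is the volume of the unit ball, then
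\begin{equation}\label{eq:vol}
\int_{\R^p} e^{-p(\|q\|-1)}\,dq=e^p\,\omega\,p!/p^p\le e^p\omega .
\end{equation}

Put $g=h/\Delta$, which is a subgradient of $U$, and let
\[
m(x,q)=\exp[-\beta\{U(x)+\kappa(q)\}],\qquad \Psi(\rho)=D(\rho\|m).
\]
Two flows act on $\Theta\times\R^p$. The \emph{kick flow} is $\dot q=-g(x)$ with $x$ fixed, which is a shear. The \emph{drift flow} is the billiard with velocity $v(q)$, which is defined for all times outside a null set. Both preserve Lebesgue measure.

The function $m$ is locally Lipschitz along each trajectory, including at reflections, since $\kappa$ is radial. A convex function restricted to a segment is differentiable outside a countable set, and there every subgradient gives the same directional derivative. Hence, at almost every time,
\begin{equation}\label{eq:mdot}
\dot m=\beta\,(g^\top v)\,m\ \text{ along the kick flow},\qquad \dot m=-\beta\,(g^\top v)\,m\ \text{ along the drift flow}.
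\end{equation}

\begin{lemma}\label{lem:flow}
Let $S_t$, $t\in\R$, be a flow that preserves Lebesgue measure. Let $m$ be bounded, integrable and locally absolutely continuous along its trajectories. Let $\lambda$ be measurable, bounded and bounded away from zero, and suppose that $\nu=\lambda m+\dot m\ge0$. The kernel that follows the flow and stops at rate $\lambda$ maps $\nu$ to $\lambda m$.
\end{lemma}

\begin{proof}
Fix $z$, and put $M(t)=m(S_{-t}z)$ and $\Lambda(t)=\int_0^t\lambda(S_{-s}z)\,ds$. Then $\nu(S_{-t}z)=\Lambda'(t)M(t)-M'(t)$. Since the flow preserves Lebesgue measure, the image of $\nu$ has density
\[
\lambda(z)\int_0^\infty\nu(S_{-t}z)e^{-\Lambda(t)}\,dt
=-\lambda(z)\int_0^\infty\frac{d}{dt}\big\{M(t)e^{-\Lambda(t)}\big\}\,dt=\lambda(z)m(z).\qedhere
\]
\end{proof}

Let $\rho_k$ be the law of $(x_k,q_k)$. It has a density, because every move is a mixture of maps that preserve Lebesgue measure. Also $\E\|q_k\|<\infty$, because every kick has a finite mean.

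\begin{lemma}\label{lem:step}
In the setting of Proposition~\ref{prop:energy}, put $s=\beta\gamma\sigma/\Delta$. Given the state, the probability of heads is $(1+\bar a)/2$ with $|\bar a|\le1/4+s^2/3$. Moreover,
\[
\Psi(\rho_{k+1})\le\Psi(\rho_k)+2\beta\gamma^2\sigma^2/\Delta^2+s^4 .
\]
Under Assumption~\ref{a:bounded}, the terms $s^2/3$ and $s^4$ can be dropped.
\end{lemma}

\begin{proof}
Let $a(x,q)=\beta\gamma\,g(x)^\top v(q)$, so that $|a|\le1/4$, and let $m_\pm=(1\pm a)m/2$. Apply Lemma~\ref{lem:flow} with $\lambda=1/\gamma$, using~\eqref{eq:mdot}. It shows that the noiseless kick maps $m_+$ to $m/2$, and that the drift maps $m_-$ to $m/2$.

\emph{The coin.} The argument $\hat a$ of the truncation in~\eqref{eq:coin} has mean $a$ and variance at most $s^2$. Since $(y-3/4)_+\le y^2/3$ for $y\ge0$, the mean $\bar a=\E[\hat a]$ of the truncated variable satisfies
\[
|\bar a-a|\le\E(|\hat a|-1)_+\le\E(|\hat a-a|-3/4)_+\le s^2/3 .
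\]
Under Assumption~\ref{a:bounded} there is no truncation, and $\bar a=a$. Put $\rho_\pm=(1\pm\bar a)\rho_k/2$. The relative entropy between two coins is at most their $\chi^2$ divergence, so
\begin{equation}\label{eq:split}
D(\rho_+\|m_+)+D(\rho_-\|m_-)\le\Psi(\rho_k)+\int\rho_k\,\frac{(\bar a-a)^2}{1-a^2},
\end{equation}
and the last integral is at most $s^4$.

\emph{The drift.} Let $\rho_-'$ be the image of $\rho_-$ under the drift. By (D1),
\begin{equation}\label{eq:drift}
D(\rho_-'\|m/2)\le D(\rho_-\|m_-).
\end{equation}

\emph{The kick.} Condition on $e=t$, and write the kick as the composition of
\[
N_t:\ q\mapsto q-(\gamma t/\Delta)\{H(x,\xi)-h(x)\}\qquad\text{and}\qquad T_t:\ q\mapsto q-\gamma t\,g(x).
\]
For fixed $\xi$, the first map is a shear and leaves $\int\rho_+\log\rho_+$ unchanged. Averaging over $\xi$ cannot increase this integral, by convexity.

Next, consider $\phi=-\log m_+$. As a function of $q$, it equals $\beta\kappa(q)-\log\{1+b^\top v(q)\}$ plus a constant, where $b=\beta\gamma g(x)$ has norm at most $1/4$. By the derivative bounds above,
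\[
\nabla_q^2\phi\preceq\Big\{\beta+\frac{(1/4)^2}{(3/4)^2}+\frac{3/4}{3/4}\Big\}I\preceq2\beta I .
\]
The displacement under $N_t$ has mean zero given the state and the coin. It therefore increases $\int\rho_+\phi$ by at most $\beta t^2\gamma^2\sigma^2/\Delta^2$. Since $T_t$ is a bijection, we obtain
\[
D(T_tN_t\rho_+\|T_tm_+)=D(N_t\rho_+\|m_+)\le D(\rho_+\|m_+)+\beta t^2\gamma^2\sigma^2/\Delta^2 .
\]
Integrate against $e^{-t}\,dt$, and recall that $\int_0^\infty e^{-t}\,T_tm_+\,dt=m/2$. By (D2), the image $\rho_+'$ of $\rho_+$ under the kick satisfies
\begin{equation}\label{eq:kick}
D(\rho_+'\|m/2)\le D(\rho_+\|m_+)+2\beta\gamma^2\sigma^2/\Delta^2 .
\end{equation}

Finally, $\rho_{k+1}=\rho_+'+\rho_-'$. By (D2), $\Psi(\rho_{k+1})$ is at most the sum of the left sides of~\eqref{eq:drift} and~\eqref{eq:kick}. Combining these with~\eqref{eq:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
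The function $F$ is $G$-Lipschitz on $\Theta$. Hence $U(x_0)\le U(\theta)+2\delta GR/\Delta=U(\theta)+\eta$, and also $\kappa(q_0)\le\eta$. The density $\rho_0$ equals $(|\Theta|\,\omega\,\delta^{2p})^{-1}$ on its support, where $|\Theta|$ is the volume of $\Theta$. Thus
\begin{equation}\label{eq:psi0}
\Psi(\rho_0)\le\beta\{U(\theta)+2\eta\}+2p\log(1/\delta)-\log(|\Theta|\omega).
\end{equation}
On the other hand, (D3) with $\nu=e^{-p\kappa}$, together with~\eqref{eq:kappa} and~\eqref{eq:vol}, gives
\[
\Psi(\rho_k)=D(\rho_k\|e^{-p\kappa})+\beta\,\E U(x_k)+(\beta-p)\,\E\kappa(q_k)
\ge\beta\,\E U(x_k)+(\beta-p)\,\E\kappa(q_k)-p-\log(|\Theta|\omega).
\]
By~\eqref{eq:deltabeta}, we have $p+2p\log(1/\delta)\le\eta\beta$. Apply Lemma~\ref{lem:step} $k$ times and divide by $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
The choice~\eqref{eq:K} gives $\beta\gamma G/\Delta\le1/4$, $K\ge\beta$ and $2K\gamma^2\sigma^2/\Delta^2\le\eta$. When the third term of $K$ is present, it also gives $Ks^4/\beta\le\eta$, and so $s\le1/2$. In both cases, Lemma~\ref{lem:step} shows that the probability of heads lies in $[1/3,2/3]$. Proposition~\ref{prop:energy} gives
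\begin{equation}\label{eq:M}
\E U(x_k)+(1-\eta)\,\E\kappa(q_k)\le M:=U(\theta)+5\eta,\qquad 0\le k\le K .
\end{equation}

We now use the virial argument of classical mechanics, applied to $W=q^\top(x-\ts)$. In free flight, $W$ grows at rate $q^\top v\le2\kappa(q)$. A reflection at $x$ subtracts from $q$ a nonnegative multiple of the outer normal. That normal has a nonnegative inner product with $x-\ts$, so $W$ does not increase. A drift therefore raises $W$ by at most $2\gamma\kappa(q)$ in expectation.

The observation used in a kick is independent of the coin. By convexity, a kick changes $W$ in expectation by $-\gamma g(x)^\top(x-\ts)\le-\gamma U(x)\le0$. Hence
\[
\E W_{k+1}-\E W_k\le\frac\gamma3\,\E\{4\kappa(q_k)-U(x_k)\}.
\]

Let $\bar U$ and $\bar\kappa$ be the averages of $\E U(x_k)$ and $\E\kappa(q_k)$ over $0\le k<K$. We have $|W_0|\le2R$, and $\E|W_K|\le2R(1+2M)$ by~\eqref{eq:kappa} and~\eqref{eq:M}. Summing and using $K\gamma=200R$ gives
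\begin{equation}\label{eq:virial}
\bar U\le4\bar\kappa+0.06\,(1+M).
\end{equation}
By~\eqref{eq:M}, $4\bar\kappa\le5(M-\bar U)$. Thus $6\bar U\le5.06M+0.06$, and so
\begin{equation}\label{eq:slack}
\bar U\le0.844\,U(\theta)+0.053 .
\end{equation}
Multiplying by $\Delta$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $F(\theta_0)-F(\ts)\le GR$. Apply Proposition~\ref{prop:contract} conditionally on $\theta_j$, and use the convexity of $F$. By induction,
\[
\E F(\theta_j)-F(\ts)\le0.9^jGR\qquad\text{for all }j .
\]
To make this at most $\eps$, it suffices to complete the runs with $\Delta>\eps$. In these runs $\beta\le Cp\ell$, and the three terms of~\eqref{eq:K} sum as geometric series. This proves the first claim.

For the second, let $\eps$ equal the right side of~\eqref{eq:rate} with a large constant. If $\eps>GR$, there is nothing to prove. Otherwise $\ell\le\log n$, and~\eqref{eq:count} holds.
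\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Let $J=\lceil\log_2(R/r)\rceil$, $R_j=2^{-j}R$ and $\alpha_j=\alpha\,2^{-(J-j)/2}/3$. Start from $c_0=0$. For $j<J$, let $c_{j+1}$ be the output of Theorem~\ref{thm:main} on the ball with center $c_j$ and radius $R_j$, at accuracy $\eps_j=\alpha_j\mu R_{j+1}^2/2$. All these balls lie in the ball of radius $2R$. Quadratic growth and the Lipschitz bound imply $\mu R\le2G$, so $\eps_j\le GR_j$.

If the $j$th ball contains $\ts$, Markov's inequality shows that the next one does with probability at least $1-\alpha_j$. Since $\sum_{j<J}\alpha_j\le\alpha$ and $R_J\le r$, the point $c_J$ has the required accuracy. Finally, $R_j/\eps_j\le48\cdot2^{-(J-j)/2}/t$, so the costs~\eqref{eq:count} sum geometrically.
\end{proof}

\section{Proofs for exact observations}\label{app:exact}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Rescale so that $G=R=1$. One query now serves for both the coin and the kick. In each inner loop, partition $\Theta\times\R^p$ into cells by a grid of cubes of diameter $\zeta=10^{-6}\Delta/K$. After the initialization and after each step, replace the state by a uniform point of its cell. That point can be drawn when it is next needed, so only the cell has to be stored.

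This operation replaces a density by its cell averages, and so does not increase $\int\rho\log\rho$. It changes $U+\kappa$ by at most $2\zeta/\Delta$, and $W$ by at most $\zeta(2+\|q\|)$. Therefore~\eqref{eq:M} holds with $M$ increased by $10^{-5}$, and~\eqref{eq:virial} holds with an extra term $10^{-5}(1+M)$. The margin between~\eqref{eq:slack} and the statement of Proposition~\ref{prop:contract} absorbs both changes.

In place of the average, let the loop return $x_k$ for a uniformly random $k<K$, drawn in advance. Proposition~\ref{prop:contract} bounds its expected error in the same way. The proof of Theorem~\ref{thm:main} then gives expected error $\eps$ with at most $n=Cp\log(2/\eps)/\eps$ queries.

It remains to bound the momentum. By~\eqref{eq:M}, $\E\|q_k\|\le C/\eps$ at every step. Abort and return $0$ if $\|q_k\|$ ever exceeds $Cn/\eps^2$. For a large enough constant this has probability at most $\eps$, and so adds at most $\eps$ to the expected error. The remaining cells and the loop counters can be indexed by $Cp\log(2p/\eps)$ bits. Replacing $\eps$ by $\eps/2$ completes the proof.
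\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}

We replace the reflecting boundary by a penalty. For $0<\Delta\le GR$, let
\[
U(x)=\frac{F(x)+2G\,\mathrm{dist}(x,\Theta)-F(\ts)}{\Delta},\qquad x\in\R^p .
\]
This function is convex and $L$-Lipschitz with $L=3G/\Delta$. If $\Pi$ is the projection onto $\Theta$, then
\begin{equation}\label{eq:pen}
U(x)\ge U(\Pi x)+\mathrm{dist}(x,\Theta)/R\ge0 .
\end{equation}
One query yields a subgradient $g(x)$ of $U$, and the value $U(x)$ up to an additive constant.

Now take $\eta=10^{-6}$, define $\delta,\beta$ by~\eqref{eq:deltabeta}, and put
\[
r=\sqrt\beta\,L,\qquad K=\lceil10^6(rR+\beta)\rceil,\qquad a(x,q)=\beta\,g(x)^\top v(q).
\]
Write $a_+$ and $a_-$ for the positive and negative parts of $a$. Start from~\eqref{eq:init}, and for $k=0,\dots,K-1$ make two moves.
\begin{enumerate}
\item Drift along the line $x_k+tv(q_k)$, and stop at rate $r+a_+$. Call the duration $\tau_k$ and the endpoint $x_{k+1}$.
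\item Kick along the line $q_k-tg(x_{k+1})$, and stop at rate $r+a_-$. Call the duration $t_k$ and the endpoint $q_{k+1}$.
\end{enumerate}

\begin{lemma}\label{lem:sim}
One pair of moves can be simulated exactly with $O(p)$ stored numbers and at most $C\log\beta$ queries in expectation.
\end{lemma}

\begin{proof}
The kick needs only $g(x_{k+1})$. Along the drift, $a$ is a nondecreasing function $a(t)$ of time, by convexity. Proceed in windows of length $w$, starting with $w=1/r$. At time $t$, halve $w$ until $w\,a(t+w)\le1$. The stopping rate on $[t,t+w]$ is then at most $2/w$, so thinning \citep{lewis1979} simulates this window with at most two further queries on average. If the drift does not stop, advance $t$ by $w$ and repeat.

Since $|a|\le\beta L=r\sqrt\beta$, there are at most $C\log\beta$ halvings in all. A window of length $1/r$ ends the drift with probability at least $1-e^{-1}$. If the length $w$ was reached by halving at time $t$, then $a(t+2w)>1/(2w)$. From the third window of that length onward, each one ends the drift with probability at least $1-e^{-1/2}$. The expected number of windows of each length is therefore bounded by a constant.
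\end{proof}

\begin{lemma}\label{lem:progress}
If $\theta\in\Theta$ and $U(\theta)\le1$, then $\min_{k\le K}U(x_k)\le1-\eta$ with probability at least $\eta$.
\end{lemma}

\begin{proof}
\emph{Energy.} Define $m$ and $\Psi$ as before, now on $\R^{2p}$. By Lemma~\ref{lem:flow} and~\eqref{eq:mdot}, the drift maps $(r+a_-)m$ to $(r+a_+)m$, and the kick maps the latter back to the former. By (D1), $D(\rho_k\|(r+a_-)m)$ is nonincreasing in $k$. Since $r\le r+a_-\le r(1+\sqrt\beta)$, it follows that
\[
\Psi(\rho_k)\le\Psi(\rho_0)+\log(1+\sqrt\beta)\le\Psi(\rho_0)+\eta\beta .
\]
By~\eqref{eq:pen}, $U(x)\ge\|x\|/R-1$. Hence~\eqref{eq:vol} gives $\int e^{-p(U+\kappa)}\le e^{2p}|\Theta|\omega$, and (D3) gives
\[
\Psi(\rho_k)\ge(\beta-p)\,\E\{U(x_k)+\kappa(q_k)\}-2p-\log(|\Theta|\omega).
\]
The bound~\eqref{eq:psi0} still holds, and $2p+2p\log(1/\delta)\le\eta\beta$. We conclude that
\begin{equation}\label{eq:energy2}
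\E\{U(x_k)+\kappa(q_k)\}\le(1+4\eta)/(1-\eta)\le1+6\eta .
\end{equation}

\emph{Most kicks are long.} If $\tau$ has stopping rate $\lambda(t)$, then $\E\varphi(\tau)=\E\int_0^\tau\varphi(t)\lambda(t)\,dt$ for bounded $\varphi$. Taking $\varphi=1$ for the $k$th drift gives, conditionally on its starting state,
\[
\E\tau_k\le1/r,\qquad \E\int_0^{\tau_k}a_+\,dt\le1 .
\]
Also $\int_0^{\tau_k}a\,dt=\beta\{U(x_{k+1})-U(x_k)\}$. Summing over $k$ and using $U\ge0$, we get
\[
\sum_{k<K}\E\int_0^{\tau_k}a_-\,dt\le K+\beta\,\E U(x_0)\le2K .
\]

Call a drift \emph{bad} if it stops at a state with $a<-20r$. The stopping rate at such states is $r$, so the $k$th drift is bad with probability at most $\frac1{20}\E\int_0^{\tau_k}a_-\,dt$. The expected number of bad drifts is thus at most $K/10$.

Along a kick, $|\dot a|\le\beta L^2=r^2$. After a drift that is not bad, the stopping rate of the kick therefore stays below $22r$ until time $1/r$. In that case $t_k<1/(220r)$ has conditional probability at most $1/10$. The expected number of kicks this short is at most $K/5$. By Markov's inequality,
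\begin{equation}\label{eq:long}
\Pr\Big(\sum_{k<K}t_k\ge\frac{K}{440r}\Big)\ge\frac35 .
\end{equation}

\emph{The virial.} Let $A$ be the event that $U(x_k)>1-\eta$ for all $k\le K$, and suppose that $\Pr(A)>1-\eta$. Then $\E U(x_k)\ge1-2\eta$, so~\eqref{eq:energy2} gives $\E\kappa(q_k)\le8\eta$ for every $k\le K$. On every path, $W=q^\top(x-\ts)$ satisfies
\[
W_{k+1}-W_k\le2\tau_k\kappa(q_k)-t_kU(x_{k+1}).
\]
Hence, on $A$,
\begin{equation}\label{eq:virial2}
(1-\eta)\sum_{k<K}t_k\le2\sum_{k<K}\tau_k\kappa(q_k)+|W_0|+|W_K| .
\end{equation}

The first term on the right has mean at most $16\eta K/r$. It is therefore at most $160\eta K/r$ with probability at least $9/10$. By~\eqref{eq:energy2}, we also have $U(x_K)+\kappa(q_K)\le20$ with probability at least $9/10$. In that case $\|q_K\|\le21$ and $\|x_K-\ts\|\le22R$, so $|W_0|+|W_K|\le464R$.

These two events, the event in~\eqref{eq:long} and $A$ have a nonempty intersection. On it, \eqref{eq:virial2} gives
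\[
\Big(\frac{1-\eta}{440}-160\eta\Big)\frac Kr\le464R ,
\]
and so $K\le2.4\cdot10^5\,rR$. This contradicts the choice of $K$.
\end{proof}

We can now prove Theorem~\ref{thm:exact}. If $\eps\ge GR/\sqrt p$, the projected subgradient method suffices, since it uses $\lceil(GR/\eps)^2\rceil\le2\sqrt p\,GR/\eps$ queries.

Otherwise, run that method for $p$ steps to obtain a point of $\Theta$ with error at most $\Delta_0=GR/\sqrt p$. Let $\Delta_j=(1-\eta)^j\Delta_0$, and let $J$ be the first index with $\Delta_J\le\eps$. In stage $j<J$, make $\lceil(J-j+3)/\eta\rceil$ independent runs of the loop above from the current point, with $\Delta=\Delta_j$. Keep the visited point with the smallest $U$, and project it onto $\Theta$.

Suppose that the current point has error at most $\Delta_j$. By Lemma~\ref{lem:progress} and~\eqref{eq:pen}, the new point has error at most $\Delta_{j+1}$, except with probability at most $e^{-(J-j+3)}$. These probabilities sum to less than $1/10$.

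In every stage $GR/\Delta_j\ge\sqrt p$ and $\Delta_j>\eps$. With $\ell=\log(2GR/\eps)$, we therefore have $\beta\le Cp\ell$, $\log\beta\le C\ell$ and $K\le C\sqrt p\,\ell\,GR/\Delta_j$. By Lemma~\ref{lem:sim}, the expected number of queries is at most
\[
p+C\sqrt p\,\ell^2\sum_{j<J}(J-j+3)\frac{GR}{\Delta_j}\le C\sqrt p\,\ell^2\,\frac{GR}{\eps}.
\]
Only a bounded number of vectors and scalars is stored at any time. \qed

\end{document}
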